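\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{How Slow Is Consensus When the Stubborn Nodes Minimize the Sum of First Hitting Times?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a consensus model, a set of $K$ stubborn nodes is often chosen by minimizing the sum of the expected first hitting times to the set. The time to consensus, however, is governed by the largest of these hitting times. We ask how much an exact minimizer of the sum can lose. Let $t$ be the smallest value of the largest hitting time among sets of $K$ nodes. If the averaging matrix is symmetric and irreducible, every minimizer of the sum has largest hitting time $O(t^2)$. For the uniform walk on a connected regular graph the bound is $O(t^{4/3})$. The constants are absolute and both exponents are sharp. On regular graphs with at most $N$ nodes the worst slowdown has order $\min\{N^{1/3},(N/K)^{1/2}\}$ for $2\le K<N$. For the uniform walk on arbitrary connected simple graphs it has order $N^{3/5}$ for fixed $K\ge2$, and $N^{7/10}$ for the worst $K$. These slowdowns persist, up to a factor $\log N$, when speed is measured by the smallest eigenvalue of the grounded random walk Laplacian.
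\end{abstract}

\section{Introduction}

In the model of DeGroot \cite{DeGroot}, each agent of a network repeatedly replaces its value by an average of its neighbors' values. If the agents in a set $A$ are stubborn and hold a common value, all other agents converge to it. The speed is controlled by the time a random walk needs to reach $A$. Following Borkar et al.\ \cite{Borkar} and Clark et al.\ \cite{Clark}, Hunt \cite{Hunt} searches for the fastest set of $K$ nodes by minimizing $F(A)$, the sum of the expected first hitting times to $A$. Because $F$ is supermodular, greedy methods apply to it, and related objectives are treated in \cite{Mav}, \cite{Xia}. The guarantees for these methods compare their output with a minimizer of the objective.

Here we examine the minimizer itself. The time constant that motivates $F$ in \cite{Hunt} is $M(A)$, the \emph{largest} expected hitting time. If $A$ minimizes $F$ exactly, how does $M(A)$ compare with $t$, the least value of $M$ on sets of the same size? We call $M(A)/t$ the slowdown.

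The closest earlier result we know is due to Adriaens, Wang and Gionis \cite{AWG}. For the uniform walk on an $N$ node graph and an arbitrary target set, the largest hitting time exceeds the average by a factor $O(N^{3/4})$. The slowdown is therefore $O(N^{3/4})$. Pirani et al.\ \cite{PSS} give conditions under which a single leader optimizes both the convergence rate and a different objective, the coherence. In metric spaces the conflict between sum and maximum is that between the $k$-median and $k$-center problems \cite{AS}.

In section \ref{S:sym} we show that for symmetric averaging the loss is bounded independently of the size of the network: $M(A)=O(t^2)$, and $M(A)=O(t^{4/3})$ for the uniform walk on a regular graph. On regular expanders the slowdown is bounded by a constant for every $K$, which justifies the use of $F$ there. The proof exchanges many nodes of $A$ at once for nodes of the fastest set. We also find the order of the worst slowdown on regular graphs for all $N$ and $K$.

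Section \ref{S:gen} treats the uniform walk on arbitrary connected simple graphs, where no bound in terms of $t$ alone is possible. We prove that the slowdown is
\[
O\bigl(\min\{(NK)^{3/5},\ N^{2/3}K^{1/6},\ N^{7/10}\}\bigr)
\]
and that this order is attained whenever $2\le K\le N^{1/5}$. Thus the exponent $3/4$ can be lowered to $7/10$ and no further.

\section{Notation}

Let $\mathcal G=(V,\mathcal E)$ be connected with $N$ nodes and symmetric weights $c(i,j)$, positive exactly on edges. Put $d(i)=\sum_jc(i,j)$. The walk $X_n$ has transition matrix $P(i,j)=c(i,j)/d(i)$. In the \emph{uniform walk}, $\mathcal G$ is simple and every edge has weight $1$. The matrix $P$ is symmetric exactly when $d(i)$ is a constant $d$; for general symmetric $P$ we allow loops. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

For nonempty $A\subseteq V$ let $T_A=\min\{n\ge0:X_n\in A\}$, and let $T_A^+$ be the same minimum over $n\ge1$. Set
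\[
h_A(i)=\E_i[T_A],\qquad F(A)=\sum_ih_A(i),\qquad M(A)=\max_ih_A(i).
\]

We use standard facts about electrical networks \cite{AF}, \cite{LP}. Let $d(j)g_A(i,j)$ be the expected number of visits to $j$ before $T_A$, starting from $i$. Then $R(i,A)=g_A(i,i)$ is the effective resistance from $i$ to $A$, and
\begin{equation}\label{E:green}
g_A(i,j)=g_A(j,i)=\PP_j(T_i<T_A)R(i,A),\qquad h_A(i)=\sum_jd(j)g_A(i,j).
\end{equation}
So $h_A(i)$ is at most $R(i,A)$ times the total degree of the nodes that can be visited from $i$ before $T_A$. Let $\D(f)=\frac12\sum_{i,j}c(i,j)(f(i)-f(j))^2$, with bilinear form $\D(\cdot,\cdot)$. If $f$ vanishes on $A$, then
\begin{equation}\label{E:dir}
\D(f,g_A(\cdot,j))=f(j),\qquad f(j)^2\le R(j,A)\D(f).
\end{equation}
The function $g_A(\cdot,j)$ is the voltage of a unit current from $j$ to $A$. For the uniform walk it changes by at most $1$ across an edge, and
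\begin{equation}\label{E:nbr}
d(j)g_A(i,j)\le1+\sum_{z\sim j}g_A(i,z)\le 1+\sum_zg_A(i,z).
\end{equation}

For $A\ne V$, let $P_A$ be the restriction of $P$ to $V\setminus A$, and let $1/\tau(A)$ be the smallest eigenvalue of the grounded Laplacian $I-P_A$. Since $P_Ah_A=h_A-\mathbf1\le(1-1/M(A))h_A$ off $A$,
\begin{equation}\label{E:tau}
\tau(A)=\max_{f|_A=0,\ f\neq0}\frac{\sum_id(i)f(i)^2}{\D(f)}\le M(A).
\end{equation}

\section{Problem Setting}\label{S:set}

After $n$ rounds of averaging, the largest deviation from consensus has shrunk, in the worst case, by the factor $\max_i\PP_i(T_A>n)$. The first $n$ at which this factor is at most $1/2$ lies between $M(A)/2$ and $2M(A)$. We therefore take $M(A)$ as the time to consensus, and return to $\tau(A)$ in section \ref{S:lap}.

Fix $1\le K<N$. A set is \emph{optimal} if it minimizes $F$ among nonempty sets of at most $K$ nodes. It then has exactly $K$ nodes. Throughout, $B$ is a set of $K$ nodes minimizing $M$, and $t=M(B)\ge1$. The \emph{slowdown} of an optimal set $A$ is $\sigma=M(A)/t$. Since
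\begin{equation}\label{E:triv}
M(A)\le F(A)\le F(B)\le Nt,
\end{equation}
we have $1\le\sigma\le N$.

For example, let two nodes $a,b$ have $n=20s^2$ common neighbors, where $s\ge2$, and join $a$ to the center $o$ of a star with $s$ leaves. For the uniform walk $F(\{a,b\})=n+2s^2+4s+1$, while every other pair has $F\ge\frac32(n-2)$. So $\{a,b\}$ is the only optimal pair. Yet $M(\{a,b\})=2s+2$ and $M(\{a,o\})=4$.

Our upper bounds come from adding a node to an optimal set and then deleting another. For a set $S$ with $|S|\ge2$ and $y\in S$, write
\[
\phi_y(i)=\PP_i(X_{T_S}=y),\quad \nu_y=\sum_i\phi_y(i),\quad R_y=R(y,S\setminus y),\quad e_y=h_{S\setminus y}(y).
\]
The $\phi_y$ sum to $1$, so the $\nu_y$ sum to $N$. The strong Markov property gives $F(S\setminus y)-F(S)=\nu_ye_y$ (compare \cite{Hunt2}). Hence if $A$ is optimal, $x\notin A$ and $S=A\cup x$,
\begin{equation}\label{E:swap}
\nu_xh_A(x)\le\nu_ye_y\quad\text{for all }y\in S,\qquad\text{and}\qquad\nu_xh_A(x)\le Nt.
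\end{equation}

To find a node that is cheap to delete we compare $S$ with $B$. Let
\[
B_y=\{b\in B:\phi_y(b)>1/2\}.
\]
These sets are disjoint. They adapt the notion of capture from the analysis of $k$-median by Arya et al.\ \cite{Arya}.

For $y\in S\setminus B$, start the walk at $y$. Let $\alpha$ be the hitting time of $B\cup(S\setminus y)$, and let $\omega=\min\{n\ge\alpha:X_n\in S\}$. Then $\E_y[\alpha]\le t$. Put
\[
a_y=\E_y[\omega-\alpha]=\E_y[h_S(X_\alpha)],\qquad p_y=\PP_y(X_\omega\ne y)=\E_y[1-\phi_y(X_\alpha)].
\]
At time $\omega\ge1$ the walk either enters $S\setminus y$ for the first time or starts afresh from $y$. By (\ref{E:green}), every function $f$ therefore satisfies
\begin{equation}\label{E:cycle}
\E_y\sum_{n<\omega}f(X_n)=p_y\,\E_y\sum_{n<T_{S\setminus y}}f(X_n)=p_yR_y\sum_id(i)\phi_y(i)f(i).
\end{equation}
In particular $p_ye_y=\E_y[\omega]\le t+a_y$.

We also need the following form of a classical shortest path estimate (see \cite{AF}, Chapter 6).

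\begin{lemma}\label{L:res}
For the uniform walk on a graph of minimum degree $\delta$, we have $\delta R_y\le32\nu_y$.
\end{lemma}
\textbf{Proof:} Let $U=\{\phi_y>1/2\}$, so $|U|\le2\nu_y$. After leaving $U$, the walk returns to $y$ before $T_{S\setminus y}$ with probability at most $1/2$. Hence $R_y\le2R(y,U^c)$.

Let $v=g_{U^c}(\cdot,y)$. Let $Z$ consist of $U^c$ and the nodes having at least $\delta/2$ neighbors in $U^c$. The total current into $U^c$ is $1$, so $v\le2/\delta$ on $Z$. Take a shortest path from $y$ to $Z$, of length $\ell$. Each of its first $\ell$ nodes has more than $\delta/2$ neighbors in $U$, and no node is adjacent to more than three of them. Thus $\ell\le6|U|/\delta$, and $R(y,U^c)=v(y)\le\ell+2/\delta\le8|U|/\delta$. $\Box$

\section{Optimal Sets for Symmetric Averaging}\label{S:sym}

The main step shows that a set of $K+1$ mutually remote nodes is always beaten by some set of at most $K$ nodes.

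\begin{proposition}\label{P:exch}
Let $P$ be symmetric and $|S|=K+1$. If $e_y>300t$ for every $y\in S$, there is a nonempty set $C$ with $|C|\le K$ and $F(C)<F(S)$.
\end{proposition}
\textbf{Proof:} Call $y\in S$ \emph{good} if some $b_y\in B_y$ has $h_S(b_y)\le14t$, and \emph{bad} otherwise. The $B_y$ are disjoint and $|S|>|B|$, so a bad node exists. Nodes of $S\cap B$ are good. Choose one $b_y$ for each good $y$, let $D$ be the set of these nodes, and put
\[
C=(B\setminus D)\cup\{y:y\text{ good}\}.
\]
Then $1\le|C|\le K$. For good $y$ we have $h_C(b_y)\le14t+M(C)/2$. Running the walk first to $B$ gives $M(C)\le15t+M(C)/2$, so $M(C)\le30t$.

Let $\Gamma=h_S-h_{S\cup C}\ge0$. On every path $(T_S-T_C)^+\ge(T_{S\cup D}-T_C)^+$. Since $B\subseteq C\cup D$, it follows that
\begin{equation}\label{E:gamma}
\Gamma\ge h_{S\cup D}-h_{S\cup D\cup C}\ge h_{S\cup D}-t.
\end{equation}
We claim that every bad $y$ satisfies
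\begin{equation}\label{E:claim}
\sum_i\phi_y(i)\bigl(\Gamma(i)-h_C(y)\bigr)>0.
\end{equation}

Write $p=p_y$ and $u=t+a_y$. From $pe_y\le u$ we get $pt\le u/300$. If $X_\alpha\notin B_y$ then $\phi_y(X_\alpha)\le1/2$, so this event has probability at most $2p$. On $B_y$ we have $h_S>14t$. Hence
\[
u\ge t+14t(1-2p)\ge15t-u/10,
\]
and so $t\le0.074u$. Also $B_y\subseteq C$, which gives
\begin{equation}\label{E:loss}
h_C(y)\,\E_y[\omega]\le(t+2p\cdot30t)\,u\le0.274u^2.
\end{equation}

Let $\alpha+\rho\le\omega$ be the first time from $\alpha$ on at which the walk is in $S\cup D$. Since $\phi_y<1/2$ on $D$, the walk is then in $D$ with probability at most $2p$. As $h_S\le14t$ on $D$,
\[
\E_y[\rho]\ge a_y-28pt\ge u-t-u/10\ge0.826u.
\]
For $\alpha\le n<\alpha+\rho$, the conditional expectation of $\alpha+\rho-n$ is $h_{S\cup D}(X_n)$. Using (\ref{E:gamma}) at these times and $\Gamma\ge0$ at the others,
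\[
\E_y\sum_{n<\omega}\Gamma(X_n)\ge\E_y\Bigl[\frac{\rho^2}2-t\rho\Bigr]\ge\E_y[\rho]\Bigl(\frac{\E_y[\rho]}2-t\Bigr)\ge0.826\cdot0.339\,u^2>0.28u^2.
\]
Subtract (\ref{E:loss}) and apply (\ref{E:cycle}) to $f=\Gamma-h_C(y)$. Because $d(i)$ is constant, this proves (\ref{E:claim}).

Finally, $h_C(i)-h_{S\cup C}(i)=\E_i[h_C(X_{T_{S\cup C}})]\le\sum_{y\text{ bad}}\phi_y(i)h_C(y)$, and $\Gamma\ge\sum_{y\text{ bad}}\phi_y\Gamma$. Therefore
\[
F(C)-F(S)\le\sum_{y\text{ bad}}\sum_i\phi_y(i)\bigl(h_C(y)-\Gamma(i)\bigr)<0.\qquad\Box
\]

\subsection{Quality of the optimal sets}

\begin{theorem}\label{T:sym}
Let $P$ be symmetric and irreducible, let $1\le K<N$, and let $A$ be optimal. Put $G=\max_{i\notin A}d\,R(i,A)$. Then
\[
M(A)\le300\sqrt G\;t\qquad\text{and}\qquad M(A)\le(300t)^2.
\]
For the uniform walk on a connected regular graph,
\[
M(A)\lesssim t^{4/3}\qquad\text{and}\qquad\sigma\lesssim\min\{N^{1/3},(N/K)^{1/2}\}.
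\]
\end{theorem}
\textbf{Proof:} Write $M=M(A)$, choose $x$ with $h_A(x)=M$, and let $S=A\cup x$. By (\ref{E:green}), $e_y=dR_y\nu_y$ for $y\in S$, so
\begin{equation}\label{E:cost}
\nu_ye_y=e_y^2/(dR_y)=dR_y\nu_y^2.
\end{equation}
Here $dR_y$ is an expected number of visits to the starting node, so $1\le dR_y\le e_y$. No set of at most $K$ nodes has $F$ below $F(S)$. Proposition \ref{P:exch} thus provides $y$ with $e_y\le300t$, and (\ref{E:swap}) gives $M^2/(dR_x)\le(300t)^2$. The first two bounds follow from $dR_x\le G$ and $dR_x\le M$.

On a regular graph, Lemma \ref{L:res} gives $(dR_x)^2\le32M$, so $M^{3/2}\lesssim\nu_xM$. Some $y$ has $\nu_y\le N/K$, and for it $\nu_ye_y\le32(N/K)^3$ by the same lemma. So (\ref{E:swap}) yields
\[
M^{3/2}\lesssim\min\{t^2,\ Nt,\ (N/K)^3\}.
\]
The first entry gives $M\lesssim t^{4/3}$, or equivalently $\sigma\lesssim M^{1/4}$. The third then gives $\sigma\lesssim(N/K)^{1/2}$. The product of the first two gives $\sigma^3\lesssim N$. $\Box$

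\medskip\noindent\textbf{REMARK:} $G$ is at most the largest commute time divided by $N$. The slowdown is therefore bounded, uniformly in $K$, on regular expanders, hypercubes and tori $\mathbb Z_n^k$ with fixed $k\ge3$. For $K=1$ and any symmetric $P$ it is at most $2$. Indeed, if $A=\{a\}\ne B=\{b\}$, then (\ref{E:swap}) and (\ref{E:cost}) give $\E_b[T_a]\le\E_a[T_b]\le t$. This is the ordering of nodes found in \cite{CTW}.

\subsection{Examples}

\begin{proposition}\label{P:reg}
For $2\le K<N$ there is a connected regular graph, with more than $K$ and at most $N$ nodes, on which every optimal set for the uniform walk has $\sigma\gtrsim\min\{N^{1/3},(N/K)^{1/2}\}$. The exponents $4/3$ and $2$ in Theorem \ref{T:sym} cannot be lowered.
\end{proposition}
\textbf{Proof:} Let $d=\lfloor\frac1{20}\min\{N^{2/3},N/K\}\rfloor$. We may assume that $d$ exceeds a large constant, since otherwise a complete graph will do. Let $Q_0$ be the Cartesian product of complete graphs on $b=\lceil31\sqrt d\rceil$ and $d+2-b$ nodes. It is $d$-regular, with $n$ nodes where $30d^{3/2}\le n\le32d^{3/2}$. Let $Q_1,\dots,Q_{K-1}$ be complete graphs on $d+1$ nodes. Delete an edge $u_kv_k$ from each block $Q_k$, and add the edges $v_ku_{k+1}$, with indices modulo $K$. The result is $d$-regular and has at most $N$ nodes.

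Any two nodes of a block are joined within it by at least $d/4$ edge-disjoint paths of length at most $3$. In $Q_0$ these are obtained by moving first to an arbitrary value of the coordinate in the larger factor. The resistance between the two nodes is thus at most $12/d$. So if a block contains a target node, each of its nodes is visited at most $12$ times on average before absorption. A walk in such a block is absorbed or leaves within expected time $12n$, and it leaves with probability at most $24/d\le1/2$.

Let $A$ have one node in each block. Then $M(A)\le12n+M(A)/2$, so $t\le24n$. We show that $A$ is not optimal. The set $U=Q_0\setminus A$ has at most $d+2$ boundary edges. Applying (\ref{E:tau}) to $U^c$ and the indicator of $U$ gives $x\in U$ with $h_A(x)\ge n/2$. For $S=A\cup x$, (\ref{E:cost}) gives
\[
\nu_xh_A(x)\ge n^2/48>18d^3.
\]
Let $y$ be the node of $A$ in $Q_1$. The expected time to leave $Q_1$ is at most $(d+1)(d+12)$, so
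\[
M(A\setminus y)\le(d+1)(d+12)+12n+M(A\setminus y)/2.
\]
Hence $e_y\le3d^2$. Only two edges leave $Q_1$, so $R_y\ge1/2$ and $\nu_ye_y\le18d^3$. This violates (\ref{E:swap}).

An optimal set $A$ therefore misses a block. The indicator of that block gives $M(A)\ge\tau(A)\ge d^2/2$, whereas $t\lesssim d^{3/2}$. This proves the bound on $\sigma$ and the sharpness of $4/3$.

For the exponent $2$, take $K=2$ and nodes $o,1,\dots,n$. Put $P(o,o)=1-4/n^2$, $P(o,i)=P(i,o)=4/n^3$ and $P(i,j)=(1-4/n^3)/n$ for $1\le i,j\le n$. As $n\to\infty$, a pair $\{o,i\}$ has $F\sim n^2$ and $M\sim n$. A pair $\{i,j\}$ has $F\sim n^2/2+n^2/4$, so it is optimal, but it has $M\sim n^2/4$. $\Box$

\section{An upper bound for general graphs}\label{S:gen}

In this section the walk is the uniform walk on a connected simple graph. Cutting a path at its visits to $B$ shows that, for any nonempty $S$,
\begin{equation}\label{E:dec}
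h_S=h_{S\cup B}+\sum_{b\in B\setminus S}\gamma_b\,g_S(\cdot,b),\qquad\gamma_b=d(b)\E_b[T^+_{S\cup B}]\le2t\,d(b).
\end{equation}

\subsection{A node that is cheap to delete}

\begin{proposition}\label{P:cheap}
Let $|S|=K+1$ and $F(S)\le Nt$. Let $Y=\{y\in S:B_y=\emptyset\}$ and $m=|Y|$. Then $m\ge1$, every $B_y$ has at most $m$ nodes, and
\[
\min_{y\in Y}\nu_ye_y\lesssim Nt\sqrt{t/m}.
\]
\end{proposition}
\textbf{Proof:} Choose a representative from each of the $K+1-m$ nonempty sets $B_y$. Exactly $m-1$ nodes of $B$ remain, which proves the first two claims. The third follows by the Cauchy--Schwarz inequality from
\begin{equation}\label{E:two}
\sum_{y\in Y}R_y\nu_y^2\lesssim Nt,\qquad\sum_{y\in Y}e_y^2/R_y\lesssim mNt^2.
\end{equation}
Note that $y\notin B$ and $p_y\ge1/2$ for $y\in Y$.

For the first sum, let $\ell_1=\sum_{n<\alpha}1/d(X_n)$ and $\ell_2=\sum_{\alpha\le n<\omega}1/d(X_n)$. Then $\E_y[\ell_1]\le t$ and $\ell_2^2\le2\sum_{\alpha\le n<\omega}(\omega-n)/d(X_n)$. By the Markov property,
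\[
(\E_y[\ell_1+\ell_2])^2\le2t\,\E_y[\ell_1]+2\E_y[\ell_2^2]\le\E_y\sum_{n<\omega}\frac{2t+4h_S(X_n)}{d(X_n)}.
\]
Applying (\ref{E:cycle}) to both ends gives $p_yR_y\nu_y^2\le\sum_i\phi_y(i)(2t+4h_S(i))$. So the first sum in (\ref{E:two}) is at most $12Nt$.

For the second sum, let $w=h_S-h_{S\cup B}$. It equals $h_S$ on $S\cup B$ and is harmonic elsewhere. Reduce the network to $S\cup B$, with the symmetric conductances $c'(i,j)=d(i)\PP_i(X_{T^+_{S\cup B}}=j)$. This preserves the energy of $w$:
\[
\D(w)=\tfrac12\sum_{i,j\in S\cup B}c'(i,j)(w(i)-w(j))^2.
\]
Starting from $y$, the law of $X_\alpha$ is proportional to $c'(y,j)$, $j\ne y$. The normalizing constant is $1/R(y,(S\cup B)\setminus y)\ge1/R_y$. Jensen's inequality gives $a_y^2/R_y\le\sum_{b\in B\setminus S}c'(y,b)w(b)^2$. As $w(y)=0$, we get $\sum_{y\in Y}a_y^2/R_y\le\D(w)$. Since $e_y\le2(t+a_y)$ and $1/R_y\le d(y)\le N$, it remains to prove $\D(w)\lesssim mNt^2$.

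Split $B\setminus S$ into the set $J$ of representatives in it and the rest, $J'$. Split the sum in (\ref{E:dec}) accordingly as $w=w_J+w_{J'}$. For $b\notin S$,
\[
d(b)h_S(b)=d(b)+\sum_{z\sim b}h_S(z)\le2Nt.
\]
Since $|J'|<m$ and $w_{J'}\le h_S$, (\ref{E:dir}) gives $\D(w_{J'})=\sum_{b\in J'}\gamma_bw_{J'}(b)\le4mNt^2$.

If $b\in J$ represents $B_y$, then $\PP_i(T_b<T_S)\le2\phi_y(i)$ for all $i$. Also $d(b)\le2d(b)\phi_y(b)=2\sum_{z\sim b}\phi_y(z)\le2\nu_y$. Writing $r_b=R(b,S)$ and summing over $J$, we obtain
\[
\sum_{b\in J}g_S(i,b)/r_b\le2,\qquad\sum_{b\in J}\gamma_b\le4Nt.
\]
Now use $2\gamma_b\gamma_{b'}\le\gamma_b^2r_b/r_{b'}+\gamma_{b'}^2r_{b'}/r_b$, followed by (\ref{E:nbr}) and (\ref{E:dec}):
\begin{align*}
\D(w_J)&=\sum_{b,b'\in J}\gamma_b\gamma_{b'}g_S(b,b')\le2\sum_{b\in J}\gamma_b^2r_b\le4t\sum_{b\in J}\gamma_b\,d(b)r_b\\
&\le4t\sum_{b\in J}\gamma_b\Bigl(1+\sum_zg_S(b,z)\Bigr)\le4t\,(4Nt+F(S))\le20Nt^2.
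\end{align*}
Since $\D(w)\le2\D(w_J)+2\D(w_{J'})$, (\ref{E:two}) follows. $\Box$

\subsection{Upper bound on the slowdown}

\begin{theorem}\label{T:gen}
For the uniform walk on a connected simple graph and $1\le K<N$, every optimal set has
\[
\sigma\lesssim\min\{(NK)^{3/5},\ N^{2/3}K^{1/6},\ N^{7/10}\}.
\]
\end{theorem}
\textbf{Proof:} Let $A$ be optimal. Put $M=M(A)=\sigma t$, $u=N/\sigma\ge1$ and $\Delta=4u$. We may assume $\sigma\ge4$. A node $i$ with $h_A(i)\ge M/2$ has $d(i)\le\Delta$, because
\[
d(i)M/4\le d(i)(h_A(i)-1)=\sum_{z\sim i}h_A(z)\le Nt.
\]

The slowest node may attract few walkers, so we favor nodes of high degree. Choose $x$ to maximize
\[
h_A(x)+\frac M{4\Delta}\min\{d(x),2\Delta\}.
\]
The second term is at most $M/2$, so $h_A(x)\ge M/2$ and $d(x)\le\Delta$. Let $S=A\cup x$, $R=R_x$ and $\nu=\nu_x$, so that $\sum_zg_A(x,z)=R\nu$. Let $m\le K+1$ be as in Proposition \ref{P:cheap}, which applies by (\ref{E:triv}).

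On $Z=A\cup\{z:d(z)\ge2d(x)\}$ we have $h_A\le h_A(x)-Md(x)/(4\Delta)$, by the choice of $x$. Hence
\[
\frac{Md(x)}{4\Delta}\le\E_x[T_Z]\le\sum_{z\notin Z}d(z)g_A(x,z)\le2d(x)R\nu.
\]
Moreover (\ref{E:dec}), applied to $A$, and (\ref{E:nbr}) give $M/2\le t+2tK(1+R\nu)$. Thus
\begin{equation}\label{E:low}
\sigma t/u\lesssim R\nu,\qquad\sigma\lesssim K(1+R\nu).
\end{equation}
In the other direction we claim that
\begin{equation}\label{E:up}
\nu\lesssim u,\qquad\nu\lesssim u\sqrt{t/m},\qquad R\lesssim\nu,\qquad R\lesssim m\sqrt t.
\end{equation}
The first two follow from (\ref{E:swap}) and Proposition \ref{P:cheap}, and the third from Lemma \ref{L:res}.

For the fourth, let $v=g_A(\cdot,x)=R\phi_x$. Since $|B_x|\le m$, some open interval $I\subseteq(R/2,R)$ of length $\beta\ge R/(4m)$ contains no value of $v$ on $B$. We may assume $\beta\ge2$. Let $\tilde v(i)$ be the length of $I\cap(0,v(i))$, and let $f=\min\{\tilde v,\beta-\tilde v\}$. Then $f$ vanishes on $B$, and by (\ref{E:dir})
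\[
\D(f)\le\D(\tilde v)\le\D(\tilde v,v)=\beta.
\]
As $v$ changes by at most $1$ across an edge, some $v(z)$ is within $1/2$ of the midpoint of $I$. Then $f(z)\ge\beta/4$, so $R(z,B)\ge\beta/16$ by (\ref{E:dir}). Lemma \ref{L:res}, applied to $B\cup z$, gives $t\ge h_B(z)\ge R(z,B)^2/32$. So $\beta\lesssim\sqrt t$, proving (\ref{E:up}).

We now combine (\ref{E:low}) and (\ref{E:up}) in three ways.
\begin{itemize}
\item $R\nu\lesssim Ku\sqrt t$ gives both $\sigma\sqrt t\lesssim Ku^2$ and $\sigma\lesssim K^2u\sqrt t$. Their product is $\sigma^2\lesssim K^3u^3$, that is, $\sigma^5\lesssim(NK)^3$.
\item $R\nu\lesssim ut\sqrt m$ gives $\sigma\lesssim u^2\sqrt K$, that is, $\sigma^3\lesssim N^2\sqrt K$.
\item $(R\nu)^{3/2}\lesssim R\nu^2\lesssim u^2t^{3/2}$ gives $\sigma^3\lesssim u^7$, that is, $\sigma^{10}\lesssim N^7$. $\Box$
\end{itemize}

\subsection{Graphs that attain the bound}

The next graph has $K$ nodes, none of which an optimal set can afford to omit. No node is then left for an attached lollipop, the extremal graph for hitting times \cite{BW}.

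\begin{proposition}\label{P:gen}
For $2\le K\le N^{1/5}$ there is a connected simple graph, with more than $K$ and at most $N$ nodes, on which every optimal set has $\sigma\gtrsim\min\{(NK)^{3/5},N^{2/3}K^{1/6}\}$. For $K=\lfloor N^{1/5}\rfloor$ this has order $N^{7/10}$.
\end{proposition}
\textbf{Proof:} We may assume that $N$ is large. Put
\[
q=\bigl\lceil\max\{K,N^{2/5}K^{-8/5}\}\bigr\rceil,\qquad s=\Bigl\lfloor\tfrac1{10}(N\sqrt q/K)^{1/3}\Bigr\rfloor,\qquad L=\bigl\lfloor\tfrac1{20}K\sqrt q\bigr\rfloor.
\]
Then $q\ge N^{2/13}$, $Kq^2\le4N^{4/5}$ and $K^4q/2\le N\le K^4q^{5/2}$. So there is a multiple $n$ of $Kq$ between $N/(1000q)$ and $N/(500q)$, and
\[
K\le L\le s\le Kq,\qquad s^3L\le nq^2,\qquad n\ge4K^2.
\]
The graph has the following parts, with at most $N$ nodes in all.
\begin{itemize}
\item A set $W$ of $n$ nodes, forming disjoint cliques of size $Kq$.
\item $\lfloor K/2\rfloor$ \emph{hubs}, each adjacent to all of $W$.
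\item $K$ \emph{guards}. We split $W$ into $K$ equal parts and join each guard to its own part. Each guard also has $400nq/K$ leaves.
\item A clique of size $s$, joined to one guard by a path of $L$ edges.
\end{itemize}

First we show that the set $A_0$ of guards is the only optimal set. The leaves contribute $400nq$ to $F(A_0)$. A step from $W$ hits a guard with probability at least $1/(2Kq)$, so $W$ and the hubs contribute at most $2n\cdot4Kq\le8nq^2$. By (\ref{E:green}), the lollipop contributes at most $2s\cdot2L\cdot3s^2\le12nq^2$. Hence $F(A_0)<50nq^2$.

Any other set $A$ of $K$ nodes omits $j\ge1$ guards and contains $j$ other nodes. Start at an omitted guard and ignore trips to leaves outside $A$. The next step is uniform over at least $n/K$ edges, of which at most $j+1$ fail to enter $W\setminus A$. So the walk enters $W\setminus A$ with probability at least $1/2$. Let $U$ consist of the hubs and nodes of $W$ outside $A$. Each node of $U$ has degree at least $Kq$ and at most $j+1$ neighbors outside $U$. The expected stay in $U$ is thus at least $Kq/(j+1)$. At least half the leaves of each omitted guard are outside $A$, so
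\[
F(A)\ge j\cdot\frac{200nq}K\cdot\frac12\cdot\frac{Kq}{j+1}\ge50nq^2>F(A_0).
\]

In (\ref{E:tau}), take $f$ equal to $1$ on the clique of the lollipop, linear along the path, and $0$ elsewhere. This gives $M(A_0)\ge\tau(A_0)\ge s(s-1)L$.

Next we show $t\lesssim q$. Let $r=\lceil K/4\rceil$. Let $B'$ contain the hubs, $r$ nodes of the clique including the end of the path, and $r-1$ nodes dividing the path into nearly equal segments. Then $|B'|\le K$, and the segments have length $O(\sqrt q)$. From the lollipop or a leaf, the walk reaches $B'$ or a guard in expected time $O(q)$. From a guard it reaches $W\cup B'$ in expected time $O(q)$, since the resistance is at most $K/n$ and the reachable total degree is $O(nq/K)$. It leaves $W$ in expected time $O(q)$, and does so to a hub with probability at least $1/2$. Thus $t\le M(B')\lesssim q$.

Therefore $\sigma\ge\tau(A_0)/t\gtrsim s^2L/q\gtrsim N^{2/3}K^{1/3}q^{-1/6}$. Substituting the value of $q$ completes the proof. $\Box$

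\subsection{Connections with the grounded Laplacian}\label{S:lap}

The asymptotic rate of convergence is governed by $1/\tau(A)$. For an optimal set $A$, let $\sigma'=\tau(A)/\min_{|A'|=K}\tau(A')$.

\begin{corollary}
For the uniform walk, the upper bounds on $\sigma$ in Theorems \ref{T:sym} and \ref{T:gen} hold for $\sigma'$ after multiplication by $2+\log N$. The lower bounds on $\sigma$ in Propositions \ref{P:reg} and \ref{P:gen} hold for $\sigma'$ unchanged.
\end{corollary}
\textbf{Proof:} For any nonempty $A'\ne V$, the norm of $P_{A'}$ on $\ell^2(d)$ is $1-1/\tau(A')$. The total degree is at most $N^2$, so $\PP_i(T_{A'}>n)\le\min\{1,Ne^{-n/\tau(A')}\}$. Summing over $n$ gives $M(A')\le(2+\log N)\tau(A')$. With (\ref{E:tau}) this yields
\[
\tau(A)/t\le\sigma'\le(2+\log N)\sigma.
\]
Both constructions bounded $\tau(A)/t$ from below, and $\sigma'\ge1$ covers the bounded cases set aside there. $\Box$

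\section{Conclusion}

We compared the sets that minimize the sum of the first hitting times with the sets that reach consensus fastest. Under symmetric averaging, the first kind is fast whenever a fast set of the same size exists. The sharp bounds are $O(t^2)$ in general and $O(t^{4/3})$ for the uniform walk on regular graphs. With unequal degrees this guarantee fails, and the worst slowdown of the uniform walk has order $N^{3/5}$ for fixed $K\ge2$ and $N^{7/10}$ over all $K$.

For general graphs we have not determined the order of the worst slowdown when $K=1$ or when $K$ is much larger than $N^{1/5}$. Nor have we determined the logarithmic factors for $\sigma'$. Our upper bounds concern exact minimizers of $F$, and the corresponding question for the greedy extensions of \cite{Hunt} is left open.

\end{document}
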